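# Two-Regime Switching Autoregressions Can Have Arbitrarily Many False Maxima: An Exponential Lower Bound for Annealing via Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andrieu and Doucet proved that, for a fixed data record and under regularity conditions, simulated annealing via data augmentation converges to the Maximum A Posteriori (MAP) parameters of a hidden Markov model. We show that no cooling schedule can guarantee a running time subexponential in the record length $N$. This holds for the smaller of their two test models, a scalar Gaussian autoregression of order two with two regimes and separate variances, even when it is correctly specified.

We give two constructions, each valid on open sets of true parameters near the stability boundary. In the first, the limiting log-likelihood has arbitrarily many false local maxima, arbitrarily far below its value at the true parameter. In the second, a start drawn from any prescribed density fails with probability arbitrarily close to one, by an arbitrarily large margin per observation. In both, the EM algorithm is trapped forever and the annealer is trapped for exponentially many iterations. An exponential upper bound shows that this order is exact.

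**Index Terms**—Data augmentation, EM algorithm, hidden Markov models, local maxima, lower bounds, simulated annealing, switching autoregressions.

## I. INTRODUCTION

Hidden Markov models (HMM) are usually fitted by the EM (Expectation–Maximization) algorithm, which may stop at a local maximum. Andrieu and Doucet [1] proposed a stochastic alternative. It samples the hidden chain, samples a parameter given that chain, and accepts or rejects the parameter at a decreasing temperature. Under regularity conditions they proved convergence to the MAP set for a logarithmic schedule. Their first test model was an autoregression of order two with two regimes, which was easy to fit at the parameter values they simulated. Their experiments also suggested that the annealer depends less on its starting point than EM does.

The theorem of [1] keeps the data fixed. So do later polynomial rates for a modified acceptance rule [2]. One would like a running time polynomial in the number $N$ of observations, at least when a small model is correctly specified and the start is random. We show that this improvement is impossible for the eight-parameter autoregressive model of [1].

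- For all large $m$, there is an open set of true parameters for which the limiting log-likelihood has at least $2^{m-2}$ false local maxima (Theorem 2).
- For any initial density chosen independently of the data, and any $L,\eta>0$, there is an open set of true parameters with the following property. For large $N$, with probability at least $1-\eta$, the posterior density of the iterates stays below $e^{-LN}$ times its supremum for $e^{\kappa N}$ iterations. Here $\kappa>0$, and the schedule is arbitrary (Theorem 3).

The closest earlier work concerns independent observations. Jin *et al.* [3] answered a question of Srebro by constructing arbitrarily bad local maxima of the limiting likelihood of Gaussian mixtures with at least three components. Their failure probability for randomly started EM tends to one as the number of components grows. For two balanced Gaussians with known covariance [4], [5], and two symmetric linear regressions with Gaussian covariates [6], EM converges globally. Améndola, Drton, and Sturmfels [7] obtained arbitrarily many critical points with two Gaussians, but on specially designed finite samples. Tosh and Dasgupta [8] proved slow mixing of a Gibbs sampler for mixtures on designed data.

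For HMM, local guarantees for EM are given in [9], and multimodality beyond label switching is studied computationally in [10]. We know of no published example of either property above in a correctly specified two-regime model of fixed dimension.

Two ideas are borrowed. Placing a narrow component on a small cluster, and then verifying an EM-invariant box, is the device of [7]. That data augmentation follows EM in large samples is a familiar principle [11]. The new point is that the autoregression generates the clusters itself: its data lie near a Cantor set whose pieces satisfy false linear recursions.

Sections II and III recall the model and the algorithm. Section IV reduces the running time to a property of the limiting EM map. Section V gives the two constructions. Appendices A and B collect notation and facts about the hidden chain, and Appendix C contains the proofs.

## II. MODEL AND PROBLEM FORMULATION

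### A. Model Structure

Let $r_k\in\{1,2\}$ be a Markov chain with transition probabilities $\pi_{ij}$, and let $v_k$ be independent standard Gaussian variables, independent of the chain. The observations obey

$$y_k=a_{r_k}^\top x_k+\sigma_{r_k}v_k,\qquad x_k=(y_{k-1},y_{k-2})^\top. \tag{1}$$

The vectors $a_1,a_2$ lie in the closed stability triangle $A$, with vertices $(0,1)$ and $(\pm2,-1)$. The parameter is

$$\theta=(a_1,a_2,\sigma_1^2,\sigma_2^2,\pi_{12},\pi_{21})\in\Theta=A^2\times(0,\infty)^2\times(0,1)^2 .$$

Write $f_k(i)$ for the $\mathcal N(a_i^\top x_k,\sigma_i^2)$ density at $y_k$. Put $\mathbf y_N=(y_1,\dots,y_N)$ and $\mathbf r_N=(r_1,\dots,r_N)$. The likelihood is conditional on $(y_0,y_{-1})$, with $r_1$ uniform.

### B. Bayesian Model

We use the independent priors of [1]. Each $a_i$ is uniform on $A$. Each $\sigma_i^2$ is inverse gamma with parameters $(\nu_0/2,\gamma_0/2)$, where $\nu_0,\gamma_0>0$. The rows of $(\pi_{ij})$ are Dirichlet, and we take their parameters $\alpha_{ij}\ge1$ so that the posterior is bounded. As in the sampling formulas of [1, Sec. V-A], the regimes are not ordered.

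### C. Estimation Objectives

We measure the quality of a parameter by its loss per observation,

$$\mathcal L_N(\theta)=\frac1N\ln\frac{\sup_{\theta'}p(\theta'|\mathbf y_N)}{p(\theta|\mathbf y_N)} .$$

The conclusion of [1, Theorem 1] asks for a loss of order $1/N$. Our lower bounds concern the easier goal of a loss below a constant.

## III. SIMULATED ANNEALING VIA DATA AUGMENTATION

Given a schedule $T(n)$, iteration $n$ of the algorithm of [1] has three steps.

1. Draw $\mathbf r_N\sim p(\cdot|\mathbf y_N,\theta^{(n-1)})$.
2. Draw $\theta'\sim p(\cdot|\mathbf y_N,\mathbf r_N)$.
3. Set $\theta^{(n)}=\theta'$ with probability
$$\min\left\{1,\left[\frac{p(\theta'|\mathbf y_N)}{p(\theta^{(n-1)}|\mathbf y_N)}\right]^{1/T(n)-1}\right\},$$
and otherwise set $\theta^{(n)}=\theta^{(n-1)}$.

Let $K_N(\theta,d\theta')$ be the proposal kernel defined by steps 1 and 2. Our lower bounds use only this kernel. The schedule may therefore depend on the data and on the past of the run, and step 3 may be replaced by any acceptance rule. By EM we mean the exact EM iteration on $\Theta$, for either the likelihood or the posterior.

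## IV. STUDY OF THE ALGORITHM

### A. Notations and Assumptions

**Assumption 1:** The data are the stationary solution of (1) for a parameter $\theta^*$ in the interior of $\Theta$. There is a norm on $\mathbb R^2$ in which the companion matrices of $a_1^*$ and $a_2^*$ are both strict contractions.

This is an open condition on $\theta^*$, and it is in force throughout. "Almost surely" refers to the data. Probabilities concerning the algorithm are conditional on the data.

Let $Y_k=(y_k,y_{k-1},y_{k-2})^\top$. The complete-data statistic $S_N=(w_i,w_{ij},V_i)$ consists of the sums of

$$1\{r_k=i\},\qquad 1\{r_{k-1}=i,\ r_k=j\},\qquad 1\{r_k=i\}\,Y_kY_k^\top,$$

each divided by $N$. Put $V[a]=(1,-a^\top)V(1,-a^\top)^\top$. Up to a constant, $\ln p(\mathbf y_N,\mathbf r_N|\theta)=NF(\theta,S_N)$, where

$$F(\theta,S)=\sum_{i,j}w_{ij}\ln\pi_{ij}-\frac12\sum_i\left(w_i\ln\sigma_i^2+\frac{V_i[a_i]}{\sigma_i^2}\right).$$

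Call $S$ *admissible* if all $w_i,w_{ij}$ are positive and both $V_i$ are positive definite. Then $F(\cdot,S)$ has a unique maximizer $\hat\theta(S)$, continuous in $S$:

$$a_i=\arg\min_{a\in A}V_i[a],\qquad \sigma_i^2=\frac{V_i[a_i]}{w_i},\qquad \pi_{ij}=\frac{w_{ij}}{w_{i1}+w_{i2}}. \tag{2}$$

Now draw $y=(y_k)_{k\in\mathbb Z}$ under $\theta^*$, and draw fitted regimes $(r_k)_{k\in\mathbb Z}$ from their conditional law given $y$ under $\theta$ (Appendix B). Let $\Pr$ and $\mathbb E$ refer to this stationary experiment. Define $\bar S(\theta)$ by

$$w_i=\Pr(r_0=i),\qquad w_{ij}=\Pr(r_{-1}=i,r_0=j),\qquad V_i=\mathbb E[Y_0Y_0^\top;\,r_0=i].$$

The *limiting EM map* is $M(\theta)=\hat\theta(\bar S(\theta))$. We mark its coordinates with a prime.

**Lemma 1:** The statistic $\bar S(\theta)$ is admissible. Almost surely, uniformly on compact subsets of $\Theta$, the conditional mean of $S_N$ given $(\mathbf y_N,\theta)$ tends to $\bar S(\theta)$, and $N^{-1}\ln p(\mathbf y_N|\theta)$ tends to a deterministic limit $\ell(\theta)$. Both limits are jointly continuous in $(\theta,\theta^*)$. Moreover,

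$$\ell(\theta)\le\mathbb E\max_i\ln f_0(i), \tag{3}$$

and $\ell(M(\theta))>\ell(\theta)$ unless $M(\theta)=\theta$.

**Lemma 2:** Let $b\in A$ and $\Delta_k=y_k-b^\top x_k$. Put $d_i=\mathbb E[\Delta_0^2;r_0=i]$ and $\psi_i=\mathbb E[\Delta_0x_0;r_0=i]$. Let $\lambda_i$ be the least eigenvalue of $\mathbb E[x_0x_0^\top;r_0=i]$. Then

$$|a_i'-b|\le\frac{2|\psi_i|}{\lambda_i},\qquad d_i-\frac{|\psi_i|^2}{\lambda_i}\le w_i\sigma_i'^2\le d_i .$$

### B. Study of the Transition Kernels

A nonempty compact set $\mathcal T\subset\Theta$ is a *trap* if $M$ maps it into its interior. The interior and boundary of a trap are taken relative to $\Theta$.

**Proposition 1:** Let $\mathcal T$ be a trap.

(a) There is $\kappa>0$ such that, almost surely for all large $N$, EM maps $\mathcal T$ into itself and
$$\sup_{\theta\in\mathcal T}K_N(\theta,\Theta\setminus\mathcal T)\le e^{-2\kappa N}.$$

(b) We have $\max_{\mathcal T}\ell>\max_{\partial\mathcal T}\ell$.

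(c) The set $\mathcal T$ is a trap for every true parameter in some neighborhood of $\theta^*$.

### C. Running Time of the Simulated Annealing Algorithm

**Theorem 1:** Let $L>0$.

(a) Suppose that $\mathcal T$ is a trap and $\max_{\mathcal T}\ell<\ell(\theta^*)-L$. There is $\kappa>0$ such that the following holds almost surely for all large $N$. From every start in $\mathcal T$, and for every schedule, the annealer has $\mathcal L_N(\theta^{(n)})>L$ for all $n\le e^{\kappa N}$ with probability at least $1-e^{-\kappa N}$. EM started in $\mathcal T$ has loss greater than $L$ forever.

(b) There is $C<\infty$ such that the following holds almost surely for all large $N$. From every start, and for every schedule with $T(n)\le1$, some iterate with $n\le e^{CN}$ has loss at most $L$ with probability at least $1-e^{-N}$. Also, the prior probability of $\{\mathcal L_N\le L\}$ is at least $1/C$.

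**Remark 1:** By the last assertion, blind sampling from the prior reaches loss $L$ in an expected number of draws that is bounded in $N$. The exponential delay in (a) is therefore caused by the data augmentation proposal.

**Remark 2:** The law of $r_1$ may also be estimated, as in [1], under a bounded Dirichlet prior. Part (a) is unchanged. Indeed, Appendix B allows arbitrary end weights, the extra parameter is independent of $\theta$ given $(\mathbf y_N,\mathbf r_N)$, and it raises the likelihood by a factor of at most two.

## V. APPLICATIONS

Both constructions use one family. For $c,\tau,\delta\in(0,1)$, let $\rho=\sqrt{1-\tau^2}$ and define $\theta^*(c,\tau,\delta)$ by

$$a_1^*=(c+\rho,-\rho c),\qquad a_2^*=(c-\rho,\rho c),\qquad \sigma_1^*=\sigma_2^*=\tau,\qquad \pi_{12}^*=\pi_{21}^*=\delta .$$

Let $g_k=1$ in the first true regime and $g_k=-1$ in the second. Then $u_k=y_k-cy_{k-1}$ satisfies

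$$u_k=\rho g_ku_{k-1}+\tau v_k .$$

Both noiseless recursions contract the norm $|u_k|+\frac{1-\rho}{2}|y_{k-1}|$, so Assumption 1 holds.

Define signs by $s_k=g_ks_{k-1}$, where $s_0$ is an independent uniform sign. Then $z_k=s_ku_k$ is a stationary Gaussian process with covariance $\rho^{|k-l|}$, independent of the signs, and

$$y_k=\sum_{j\ge0}c^js_{k-j}z_{k-j}. \tag{4}$$

For a coefficient vector written as $a=(c+\beta_1,\ \beta_2-c\beta_1)$, we have

$$y_k-a^\top x_k=u_k-\beta_1u_{k-1}-\beta_2y_{k-2}. \tag{5}$$

Keeping only the true regime path in the likelihood gives

$$\ell(\theta^*)\ge-\tfrac12\ln(2\pi e\tau^2)-\mathsf H(\delta), \tag{6}$$

where $\mathsf H$ is the binary entropy in nats.

### A. Independent Regimes: Many False Maxima

Take $\delta=1/2$. When $\tau$ is small, $z_k$ varies slowly, and (4) is close to $z_k$ times a Bernoulli convolution [12]. For $c<1/2$, the direction of $Y_k$ therefore lies near a Cantor set. We pass a false recursion through two small pieces of this set, one from each true regime. A second, broad regime absorbs the remaining observations.

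For an integer $m\ge3$, put

$$c=m^{-10},\qquad \tau=c^{m-1/2},\qquad q=2^{-m}.$$

Let $\omega=(\omega_0,\dots,\omega_{m-1})\in\{\pm1\}^m$ satisfy $\omega_0=\omega_1=1$. Set $\omega^-=\omega$ and $\omega^+=(1,\omega_0,\dots,\omega_{m-2})$, and define

$$\gamma^\pm=\sum_{j<m}c^j\omega_j^\pm,\qquad \beta_1=\frac{\gamma^--\gamma^+}{\gamma^-+\gamma^+},\qquad \beta_2=\frac{-2}{\gamma^-+\gamma^+}.$$

Put $b_\omega=(c+\beta_1,\beta_2-c\beta_1)$. Let $\mathcal B_\omega\subset\Theta$ be the box defined by

$$|a_1-b_\omega|\le\tau,\quad \tau^2\le\sigma_1^2\le3\tau^2,\quad |a_2|\le\tfrac12,\quad \tfrac12\le\sigma_2^2\le2,\quad \min_{i,j}\pi_{ij}\ge\frac q{16}.$$

**Proposition 2:** Let $\theta^*=\theta^*(m^{-10},m^{5-10m},1/2)$ with $m$ sufficiently large. The $2^{m-2}$ boxes $\mathcal B_\omega$ are traps in the interior of $\Theta$. They are disjoint from one another and from their images under exchange of the labels. On each box, $\ell<\ell(\theta^*)-m$.

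**Theorem 2:** For all sufficiently large $m$, and every true parameter in some neighborhood of $\theta^*(m^{-10},m^{5-10m},1/2)$, the function $\ell$ has at least $2^{m-2}$ interior local maxima, counted up to exchange of labels. They lie in disjoint traps, and Theorem 1(a) applies to each trap with $L=m$. Almost surely for all large $N$, the posterior has a local maximum in each trap.

Thus the number of regimes and the order do not bound the number of false maxima, even with infinitely many observations.

### B. Persistent Regimes: Failure from a Random Start

Now fix $c\in(0,1)$, put $\tau=\delta^{3/4}$, and let $\delta\to0$. Away from switches, both true regimes nearly satisfy $y_k=\rho^2y_{k-2}$. We show that the first update sends both fitted regimes near this false recursion. The one with the smaller variance then takes almost all observations, and the other takes the transients that follow switches. Put

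$$b=(0,\rho^2),\qquad \Lambda=\frac2{1-c^2}.$$

**Lemma 3:** There are positive continuous functions $\chi_1,\chi_2$ on $\Theta$ such that, uniformly on compact sets as $\delta\to0$,

$$a_i'=b+O(\tau),\qquad \sigma_i'^2=\delta\,(\chi_i(\theta)+o(1)),$$

and the $\pi_{ij}'$ are bounded away from zero. The set $\{\chi_1=\chi_2\}$ has Lebesgue measure zero.

**Proposition 3:** Let $\mathcal K\subset\{\chi_1\ne\chi_2\}$ be compact and let $L<\frac12\ln\Lambda$. For all sufficiently small $\delta$, the set $\mathcal K$ lies in a trap on which $\ell<\ell(\theta^*)-L$.

**Theorem 3:** Let $c\in(0,1)$, $0<L<\frac12\ln\frac{2}{1-c^2}$, and $\eta>0$. Let the start be drawn from a fixed absolutely continuous law $\mu_0$ on $\Theta$, independently of the data. For all sufficiently small $\delta$, and every true parameter in some neighborhood of $\theta^*(c,\delta^{3/4},\delta)$, there is $\kappa>0$ with the following property. Almost surely for all large $N$, and for every schedule,

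$$\Pr\Big(\min_{n\le e^{\kappa N}}\mathcal L_N(\theta^{(n)})>L\ \Big|\ y\Big)\ge1-\eta .$$

For EM, the same bound holds with the infimum over all $n$.

**Remark 3:** Taking $c$ near one makes $L$ arbitrarily large. The theorem covers the best iterate of the run, which is the estimate used in the experiments of [1]. By Theorem 1(b), the exponential order cannot be increased for schedules with $T(n)\le1$, and $\eta$ cannot be zero when $\mu_0$ is the prior.

## VI. CONCLUSION

The finite hidden chain gives the annealer of [1] a positive chance of a global move at every step. We have shown that this chance can be exponentially small in the record length, in a correctly specified model with eight parameters. The bad true parameters form open sets, so they have positive probability under the prior of [1]. A general subexponential guarantee from a random start would need other proposals, such as the mixtures suggested in [1, Remark 1].

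The results do not conflict with the fixed-data theorem of [1], whose nondegeneracy assumption we neither use nor verify. Our examples have roots close to the unit circle. We have not estimated $\kappa$ or the record length at which the bounds take effect, and Theorem 3 does not cover starting points computed from the data.

## APPENDIX A: NOTATION

We write $\mathbb E[Z;B]=\mathbb E[Z1_B]$, and $|\cdot|$ is the Euclidean norm. The constant $C$ may change from line to line.

For a random variable, $O(t)$ means that each fixed $L^p$ norm, conditional on the signs $(s_k)$, is $O(t)$ uniformly in the signs under consideration. The symbol $o(t)$ is used in the same way, and $o_P(1)$ denotes convergence to zero in probability. Given the signs, the process (4) is centered Gaussian with variances at most $(1-c)^{-2}$.

## APPENDIX B: THE CONDITIONAL LAW OF THE HIDDEN CHAIN

The following facts are standard [13, Ch. 4], and we include the short arguments. Let $0<\varepsilon\le\min\pi_{ij}$. On a finite interval, give a path the weight $\prod_k\pi_{r_{k-1}r_k}f_k(r_k)$, with arbitrary weights at the ends. The normalized law depends on the data only through the ratios $f_k(1)/f_k(2)$.

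**(B1)** This law is Markov. Its forward transitions are proportional to $\pi_{ij}h(j)$, and its backward transitions to $h(i)\pi_{ij}$, for suitable functions $h$ depending on time. Each transition dominates $\varepsilon h/\sum h$, so it contracts total variation by the factor $1-\varepsilon$. The numbers

$$\varrho_k=\Pr(r_{k+1}=1|r_k=1,y)-\Pr(r_{k+1}=1|r_k=2,y)$$

satisfy $|\varrho_k|\le1-\varepsilon$, and all have the sign of $\pi_{11}\pi_{22}-\pi_{12}\pi_{21}$.

**(B2)** Condition on $r_{k-l-1}$ and $r_{k+l}$. By (B1), changing these two values changes the law of $(r_{k-1},r_k)$ by at most $2(1-\varepsilon)^l$. Up to this error, that law is therefore a continuous function of $(\pi_{ij})$ and of the ratios in this window. The same argument for longer blocks defines the law on $\mathbb Z$.

**(B3)** Given all but finitely many coordinates, the probabilities of paths are proportional to their weights. Put $\phi_k(i)=f_k(i)/(f_k(1)+f_k(2))$. Changing one or two coordinates gives

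$$\Pr(r_k=i|y)\le\varepsilon^{-2}\frac{f_k(i)}{f_k(3-i)},\qquad \Pr(r_{k-1}=i,r_k=j|y)\ge\varepsilon^3\phi_{k-1}(i)\phi_k(j).$$

## APPENDIX C: PROOFS

### Proof of Lemma 1

Iterating (1) expresses $y_k$ as a series in past noises, whose coefficients come from products of companion matrices. By Assumption 1, it converges geometrically in every $L^p$, locally uniformly in $\theta^*$. Thus $y$ is ergodic, its moments are locally bounded, and its finite-dimensional laws are weakly continuous in $\theta^*$. The vector $Y_0$ has a density, so (B3) gives admissibility.

Fix a compact set of parameters and an integer $l$. Apart from $O(l)$ end terms, (B2) approximates each summand in the conditional mean of $NS_N$ by a fixed continuous function of $\theta$ and finitely many neighboring observations. This function has quadratic growth, and the error is at most $C(1-\varepsilon)^l(1+|Y_k|^2)$. The same holds for

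$$\ln p(y_k|\mathbf y_{k-1},\theta)=\ln\sum_i\Pr(r_k=i|\mathbf y_{k-1},\theta)f_k(i),$$

because the prediction probabilities are at least $\varepsilon$. The end terms are almost surely $o(N)$.

Ergodic averages of a function that is continuous in a compact parameter and has an integrable envelope converge uniformly almost surely [14]. Apply this theorem and then let $l\to\infty$. This proves both convergences. The limits are locally uniform limits of functions continuous in $(\theta,\theta^*)$, so they are continuous.

Inequality (3) follows from $p(\mathbf y_N|\theta)\le\prod_k\max_if_k(i)$. Finally, Jensen's inequality gives, in the limit,

$$\ell(\theta')-\ell(\theta)\ge F(\theta',\bar S(\theta))-F(\theta,\bar S(\theta)).$$

The right side has the unique maximizer $\theta'=M(\theta)$ and vanishes at $\theta'=\theta$. ∎

### Proof of Lemma 2

We have $V_i[b+\varphi]\ge d_i-2|\varphi||\psi_i|+\lambda_i|\varphi|^2$. Since $b\in A$, we also have $V_i[a_i']\le V_i[b]=d_i$. Both claims follow from (2). ∎

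### Proof of Proposition 1

(a) By compactness and continuity, there are $\eta>0$ and a compact neighborhood $\mathcal S$ of $\bar S(\mathcal T)$ with two properties. Every $S\in\mathcal S$ is admissible, and every point of $\Theta$ within distance $\eta$ of $\hat\theta(\mathcal S)$ lies in $\mathcal T$.

Each coordinate of $NS_N$ has the form $\sum_kG_kI_k$. Here $I_k$ is an indicator depending on $(r_{k-1},r_k)$, and $G_k$ depends only on the data, with $|G_k|\le1+|Y_k|^2$. Reveal the regimes in order. By (B1), the $k$th martingale increment is bounded by

$$c_k=\sum_{l=k}^N|G_l|(1-\varepsilon)^{(l-k-1)^+}.$$

Young's inequality gives $\sum c_k^2\le(1+1/\varepsilon)^2\sum G_l^2$, which is almost surely $O(N)$. The Azuma–Hoeffding inequality and Lemma 1 show that $S_N\notin\mathcal S$ has exponentially small probability, uniformly in $\theta\in\mathcal T$.

The function $F(\theta',S)$ tends to $-\infty$ as $\theta'$ leaves compact subsets of $\Theta$, uniformly in $S\in\mathcal S$. Hence there is $\kappa'>0$ such that

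$$F(\theta',S)\le F(\hat\theta(S),S)-2\kappa'\quad\text{whenever }|\theta'-\hat\theta(S)|\ge\eta .$$

On a ball of fixed radius about $\hat\theta(S)$, the function is within $\kappa'$ of its maximum, and the prior mass of that ball is bounded below. Step 2 of the algorithm samples from a density proportional to $e^{NF(\theta',S_N)}p(\theta')$. When $S_N\in\mathcal S$, it therefore leaves $\mathcal T$ with probability at most $Ce^{-\kappa'N}$. This proves the bound on $K_N$.

The EM update is $\hat\theta$ applied to the conditional mean of $S_N$. Including the conjugate prior changes that argument by $O(1/N)$. For large $N$ the argument lies in $\mathcal S$, so the update lies in $\mathcal T$.

(b) A maximizer of $\ell$ on $\partial\mathcal T$ is not fixed by $M$. By Lemma 1, its image in $\mathcal T$ has a larger value.

(c) The map $M$ is jointly continuous in $(\theta,\theta^*)$, and $\mathcal T$ is compact. ∎

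### Proof of Theorem 1

(a) Comparing with $\theta^*$ and using Lemma 1 shows that $\mathcal L_N>L$ on $\mathcal T$ for large $N$. The annealer leaves $\mathcal T$ only if a proposal does. Apply Proposition 1(a) and a union bound.

(b) Let $p(\mathbf y_N)$ be the marginal likelihood. The true conditional density of the data is at most $2p(\mathbf y_N|\theta^*)$, since only the law of $r_1$ differs. So $p(\mathbf y_N)/p(\mathbf y_N|\theta^*)$ has mean at most two. By the Borel–Cantelli lemma, this ratio is eventually at most $N^2$.

Next, $p(\theta|\mathbf y_N,\mathbf r_N)\le N^C$ for large $N$, uniformly in $\theta$ and $\mathbf r_N$. To see this, consider its factors.

- The transition probabilities have beta densities with parameters in $[1,N+C]$.
- The density of $a_i$ is proportional to $(\gamma_0+NV_i[a_i])^{-(\nu_0+Nw_i)/2}$. Its logarithm has gradient $O(N^2)$ on $A$, so the density is $O(N^4)$.
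- Given $a_i$, the variance is inverse gamma with shape in $[\nu_0/2,N+C]$ and scale at least $\gamma_0/2$.

Each factor is polynomially bounded. Averaging over $\mathbf r_N$ gives $p(\theta|\mathbf y_N)\le N^C$, and hence

$$\sup_\theta p(\mathbf y_N|\theta)p(\theta)\le N^{C+2}p(\mathbf y_N|\theta^*).$$

Choose a compact neighborhood $U$ of $\theta^*$ on which $\ell>\ell(\theta^*)-L/2$. Then $\mathcal L_N\le L$ on $U$ for large $N$, which proves the claim about the prior.

Since $\sum_k|Y_k|^2=O(N)$, we have $p(\mathbf y_N,\mathbf r_N|\theta)\ge e^{-CN}$ on $U$ for every path. Also $p(\mathbf y_N,\mathbf r_N)\le p(\mathbf y_N)\le e^{CN}$. Hence $K_N(\theta,U)\ge e^{-C'N}$ for all $\theta$. When $T(n)\le1$, a proposal in $U$ is accepted unless the current point is already better. So $e^{(C'+1)N}$ iterations suffice. ∎

### Proof of Proposition 2

All estimates are for $m\to\infty$, uniformly in $\omega$ and in $\theta\in\mathcal B_\omega$.

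*Step 1: Position of the boxes.* We have $\gamma^\pm=1+c+O(c^2)$, so $\beta_1=O(c^2)$ and $\beta_2=-1+c+O(c^2)$. Thus $b_\omega=(c,-1+c)+O(c^2)$. Its distance from the complement of $A$ is at least $c/2$, which is much larger than $\tau$. The disc $|a_2|\le1/2$ also lies in the interior of $A$.

Two finite or infinite series $\sum\pm c^i$ whose signs first disagree at index $j$ differ by at least

$$2c^j-\frac{2c^{j+1}}{1-c}\ge c^j. \tag{7}$$

Near $(0,-1)$, the number $\gamma^-=-(1+\beta_1)/\beta_2$ is a uniformly Lipschitz function of $b_\omega$. Distinct centers are therefore at least $c^{m-1}/C$ apart, which is much larger than $\tau$. So the boxes are disjoint. The condition $\sigma_1<\sigma_2$ separates them from their images under exchange of labels.

*Step 2: The residual.* Put $W_{k,j}=-s_ks_{k-2-j}$. For fixed $k$, the variables $g_k,W_{k,0},W_{k,1},\dots$ are independent uniform signs. The event

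$$E_k=\{(W_{k,0},\dots,W_{k,m-1})=\omega^{g_k}\}$$

has probability $q$ and is independent of $g_k$.

Let $\Gamma=\sum_{j\ge0}c^jW_{0,j}$ and $\Delta_0=y_0-b_\omega^\top x_0$. Our choice of $\beta_1,\beta_2$ gives $1-\beta_1g+\beta_2\gamma^g=0$ for both signs $g$. Also $z_{-j}-z_0$ has variance at most $2j\tau^2$. Equations (4) and (5) yield

$$s_0\Delta_0=\beta_2(\Gamma-\gamma^{g_0})z_0+W_{0,0}(z_0-z_{-2})+O(c\tau). \tag{8}$$

On $E_0$, we have $W_{0,0}=1$ and $|\Gamma-\gamma^{g_0}|\le2c^m=o(\tau)$. The variable $z_0-z_{-2}$ has variance $2\tau^2$, and its covariances with $z_{-1}$ and $z_{-2}$ are $0$ and $-\tau^2$. Moreover, $x_0=(s_{-1}z_{-1},s_{-2}z_{-2})^\top+O(c)$, and $s_{-1}s_{-2}=-g_0$ is uniform given $E_0$. Therefore $\zeta=(\Delta_0/\tau,x_0^\top)^\top$ is $O(1)$ on $E_0$, and

$$\mathbb E[\zeta\zeta^\top|E_0]\to\operatorname{diag}(2,1,1). \tag{9}$$

Off $E_0$, let $j<m$ be the first index at which $W_{0,\cdot}$ and $\omega^{g_0}$ disagree. This index equals $j$ with probability $2^{-j-1}$. Given the signs, (7) and (8) show that $\Delta_0$ is centered Gaussian with standard deviation at least $c^j/2$.

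*Step 3: The first fitted regime selects $E_0$.* Put $X=\Delta_0^2/\tau^2$, and let $\mathcal D$ be the symmetric difference of $\{r_0=1\}$ and $E_0$. We claim that

$$\mathbb E[1+|Y_0|^2+X;\ \mathcal D]=o(q). \tag{10}$$

By (B3),

$$\Pr(r_0=2|y)\le Cq^{-2}\tau\exp(X+|x_0|^2).$$

Since $q^{-2}\tau\to0$, this tends to zero in probability given $E_0$. The moment bounds of Step 2 show that $E_0$ contributes $o(q)$ to (10).

For the complement, use $(y_0-a_1^\top x_0)^2\ge\tau^2(X/2-|x_0|^2)$. Then (B3) gives

$$\Pr(r_0=1|y)\le\exp(B-X/12),\qquad B=C\big(\ln(1/\tau)+|Y_0|^2\big),$$

where we take $C\ge1$. On $\{X>24B\}$, it follows that

$$(1+|Y_0|^2+X)\Pr(r_0=1|y)\le2Xe^{-X/24}\le Ce^{-B/2}\le C\sqrt\tau=o(q).$$

On $\{X\le24B\}$, we have $1+|Y_0|^2+X\le CB^{9/8}X^{-1/8}$. Condition on signs whose first disagreement is at $j$. A standard Gaussian has a finite absolute moment of order $-1/2$, so the Cauchy–Schwarz inequality bounds the conditional mean of $B^{9/8}X^{-1/8}$ by

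$$C(\ln(1/\tau))^{9/8}(\tau/c^j)^{1/4}.$$

Sum with the weights $2^{-j-1}$ and put $i=m-1-j$. The result is at most

$$Cq\,(m\ln m)^{9/8}c^{1/8}\sum_{i\ge0}(2c^{1/4})^i=o(q),$$

because $c^{1/8}=m^{-10/8}$. This proves (10).

*Step 4: The update.* By (9) and (10), $w_1=q(1+o(1))$ and

$$\mathbb E[\zeta\zeta^\top;r_0=1]=q\,(\operatorname{diag}(2,1,1)+o(1)).$$

Lemma 2 gives $a_1'=b_\omega+o(\tau)$ and $\sigma_1'^2=(2+o(1))\tau^2$. Also $w_2\to1$ and $V_2$ tends to the identity, so $a_2'\to0$ and $\sigma_2'^2\to1$.

Both $E_{-1}$ and $E_0$ occur when $s_0=s_{-1}=-1$, $s_{-2}=1$, and $s_{-3-j}=\omega_j$ for $j<m$. Thus $\Pr(E_{-1}\cap E_0)\ge q/8$. The event $E_0$ requires $s_0=-s_{-2}$, so $\Pr(E_{-1}\setminus E_0)\ge q/2$. The event $E_0\setminus E_{-1}$ has the same probability, and neither event occurs with probability at least $1-2q$.

By (10), $\pi_{ij}'\ge w_{ij}\ge q/8-o(q)$ for all $i,j$. So $M(\theta)$ satisfies every inequality defining $\mathcal B_\omega$ strictly.

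*Step 5: The likelihood.* We have $f_0(2)\le1$ and

$$f_0(1)\le\min\{\tau^{-1},\ |y_0-a_1^\top x_0|^{-1}\}.$$

With probability $1/2$ we have $W_{0,0}=-1$. Given such signs, Step 2 shows that $y_0-a_1^\top x_0$ is centered Gaussian with standard deviation at least $1/4$. By (3), $\ell(\theta)\le\frac12\ln(1/\tau)+C$. By (6), $\ell(\theta^*)-\ell(\theta)\ge\frac12\ln(1/\tau)-C>m$. ∎

### Proof of Theorem 2

By Proposition 1(c) and the continuity of $\ell$, the conclusions of Proposition 2 persist in a neighborhood of the true parameter. By Proposition 1(b), the maximum of $\ell$ on each box exceeds its maximum on the boundary. The convergence in Lemma 1 is uniform and the log-prior is bounded on the box. So the same is true of the posterior for large $N$. ∎

### Proof of Lemma 3

Constants may depend on $c$ and on the compact set. The switches $J_k=\{g_k\ne g_{k-1}\}$ are independent events of probability $\delta$. Iterating the recursion for $u_k$ twice gives, for $\Delta_k=y_k-b^\top x_k$,

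$$\Delta_k=\tau\bar v_k-2\rho^2\sum_{j\ge0}c^j1_{J_{k-j}}u_{k-j-2},\qquad \bar v_k=\sum_{j\ge0}c^j(v_{k-j}+\rho g_{k-j}v_{k-j-1}). \tag{11}$$

*Step 1: The limit.* Put $\xi_k=s_{k-1}\sum_{j\ge0}c^js_{k-2-j}$, so that $\xi_{k+1}=g_k(1+c\xi_k)$. For a constant regime sequence $g$, this equals $\xi^g=g/(1-cg)$. For fixed $k$,

$$(u_k,u_{k-1},y_{k-2})=s_{k-1}z_0\,(g_k,1,\xi_k)+O(\tau). \tag{12}$$

Write $a_i=(c+\beta_{i1},\beta_{i2}-c\beta_{i1})$, $q_1=\sigma_1^{-2}$, and $q_2=-\sigma_2^{-2}$. By (5),

$$\ln\frac{f_k(1)}{f_k(2)}=\ln\frac{\sigma_2}{\sigma_1}-\frac{z_0^2}2Q(g_k,\xi_k)+o_P(1),\qquad Q(g,\xi)=\sum_iq_i(g-\beta_{i1}-\beta_{i2}\xi)^2 .$$

Drop the error term and replace $z_0$ by $z$. Let $P_z^g$ be the resulting law of the fitted regimes when the true regime is constantly $g$. Let $\tilde P_z^g$ be that law when the true regime is $-g$ before time zero and $g$ from time zero onward. Averaging over a uniform sign $g$ and a standard Gaussian $z$, define

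$$\bar w_i=\mathbb E\,P_z^g(r_0=i),\qquad \bar d_i=4\sum_{j\ge0}c^{2j}\,\mathbb E\big[z^2\tilde P_z^g(r_j=i)\big].$$

These are positive continuous functions of $\theta$, and (B2) gives $w_i\to\bar w_i$.

Square (11). Terms involving $\bar v_0$ or two distinct switches contribute $O(\tau^2+\tau\delta+\delta^2)=o(\delta)$ to $d_i$. Given one switch, any fixed window contains no other with probability tending to one. Hence $d_i=\delta(\bar d_i+o(1))$.

Equation (11) also gives

$$|\psi_i|\le\mathbb E|\Delta_0||x_0|=O(\tau). \tag{13}$$

The limiting law of $x_0$ charges both directions $(1,1)$ and $(1,-1)$. By (B3), the numbers $\lambda_i$ and $w_{ij}$ are therefore bounded below. Lemma 2 proves the asymptotic formulas, with $\chi_i=\bar d_i/\bar w_i$.

*Step 2: A monotone direction.* We have $\bar w_1+\bar w_2=1$ and $\bar d_1+\bar d_2=2\Lambda$. Thus $\chi_1=\chi_2$ is equivalent to

$$\bar d_1=2\Lambda\bar w_1. \tag{14}$$

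Regard both sides as functions of $(\pi_{12},\pi_{21},\sigma_2/\sigma_1,Q)$, where $Q$ ranges over the span of $1,g,\xi,g\xi,\xi^2$. Replace $Q$ by $Q+t(1+g)(\xi^+-\xi)$. This leaves $P_z^\pm$ and $\tilde P_z^-$ unchanged. With $I_j=1\{r_j=1\}$, it reweights $\tilde P_z^+$ by a factor proportional to

$$\exp\Big(-tz^2(\xi^+-\xi^-)\sum_{j\ge0}c^jI_j\Big).$$

So $\bar w_1$ is constant in $t$. Moreover, $\bar d_1$ is strictly decreasing in $t$, provided that for each reweighted law

$$\operatorname{Cov}\Big(\sum_{j\ge0}c^{2j}I_j,\ \sum_{j\ge0}c^jI_j\Big)>0. \tag{15}$$

To prove (15), work under that law and use the orthogonal innovations $U_0=I_0-\mathbb EI_0$ and $U_k=I_k-\mathbb E[I_k|I_{k-1}]$ for $k\ge1$. For $p\in(0,1)$, the coefficient of $U_k$ in $\sum p^jI_j$ is

$$p^k\big(1+p\varrho_k+p^2\varrho_k\varrho_{k+1}+\cdots\big).$$

By (B1), this series either has nonnegative terms or alternates with terms decreasing in modulus. Its sum is positive in both cases. Taking $p=c$ and $p=c^2$, and noting that $\mathbb EU_0^2>0$, proves (15). By Fubini's theorem, (14) defines a null set in these coordinates.

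*Step 3: Return to $\theta$.* It suffices to show that the map $(a_1,a_2,\sigma_1,\sigma_2)\mapsto(\sigma_2/\sigma_1,Q)$, between spaces of dimension six, has nonzero Jacobian almost everywhere. Consider the singular symmetric matrix

$$Z=\sum_iq_i(1,\beta_{i1},\beta_{i2})^\top(1,\beta_{i1},\beta_{i2}).$$

The function $Q$ determines $Z_{12},Z_{13},Z_{23},Z_{33}$, and $Z_{11}+Z_{22}$. Restrict to the open set where $Z_{33}\ne0$ and $\sigma_1\ne\sigma_2$.

The equation $\det Z=0$ is then a nontrivial quadratic equation in $Z_{11}$. Each root, together with $\sigma_2/\sigma_1$, determines $q_1$ and $q_2$. For $l=1,2$, the sums $\sum_iq_i\beta_{il}$ and $\sum_iq_i\beta_{il}^2$ leave at most two choices of $(\beta_{1l},\beta_{2l})$. The map is thus finite-to-one on this open set. By the constant rank theorem, its Jacobian does not vanish identically. Being analytic, the Jacobian vanishes only on a null set. ∎

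### Proof of Proposition 3

All estimates are for $\delta\to0$. Constants may depend on $c$ and $\mathcal K$.

*Step 1: Quiet times and switches.* Call time $k$ *quiet* if there is no switch in $[k-\ln^2\delta,\ k]$. Let $G$ be the event that time zero is quiet, so that $\Pr(G^c)=O(\delta\ln^2\delta)$. Put $\zeta_k=(\Delta_k/\tau,x_k^\top)^\top$.

At a quiet time, (11) gives $\Delta_k/\tau=\bar v_k+o(1)$. If the true regime is $g$, the variance of $\bar v_k$ tends to

$$1+\frac{(c+g)^2}{1-c^2}=\frac{2+2cg}{1-c^2},$$

and its covariance with $x_k$ is $O(\tau)$. Hence

$$\mathbb E[\zeta_0\zeta_0^\top;G]\to\operatorname{diag}(\Lambda,\Sigma),\qquad \Sigma=\frac12\sum_{g=\pm1}\frac{(1,g)^\top(1,g)}{(1-cg)^2}\succ0. \tag{16}$$

By Gaussian tail bounds, there is $\alpha\in(0,1/10]$, depending only on $c$, such that

$$\Pr\big(|\zeta_k|^2>\tfrac1{21}\ln(1/\delta)\ \big|\ (s_l)\big)\le C\delta^{2\alpha}\quad\text{when }k\text{ is quiet}. \tag{17}$$

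By (12), the matrix $\mathbb E[Y_0Y_0^\top+Y_1Y_1^\top|J_0]$ has a limit. In the coordinates of (12), the directions that contribute to it include

$$(1,1,\xi^-),\qquad(1,1,1+c\xi^-),\qquad(-1,1,\xi^+).$$

These span $\mathbb R^3$, so the least eigenvalue $\lambda_0$ of the limit is positive.

*Step 2: The trap.* Let $\mathcal R_1\subset\Theta$ be defined by

$$\max_i|a_i-b|\le\delta^{2/3},\quad \varepsilon\delta\le\sigma_1^2\le(1-\varepsilon)\sigma_2^2,\quad \sigma_2^2\le\delta/\varepsilon,\quad \min_{i,j}\pi_{ij}\ge\varepsilon .$$

By Lemma 3, we can fix $\varepsilon\in(0,1/4)$ so that, for small $\delta$, every point of $M(\mathcal K)$ is interior to $\mathcal R_1$ after a possible exchange of labels.

Fix $0<\varepsilon'<\min(\varepsilon^5/4,\lambda_0)$. Let $\mathcal R_2\subset\Theta$ be defined by

$$|a_1-b|\le\tau,\qquad \tfrac12\Lambda\tau^2\le\sigma_1^2\le2\Lambda\tau^2,\qquad \pi_{11}\ge\varepsilon',\qquad \min_{i,j}\pi_{ij}\ge\delta^2,$$

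$$\max\{\varepsilon'\delta,\ \delta^{1-\alpha}|a_2-b|^2\}\le\sigma_2^2\le\delta^{-2}.$$

Both sets are compact. We will show that $M$ maps $\mathcal R_1\cup\mathcal R_2$ into the interior of $\mathcal R_2$. Since $M$ commutes with exchange of labels, the union of $\mathcal K$, $\mathcal R_1$, $\mathcal R_2$, and their relabeled copies is then a trap. The estimates below are uniform in $\theta\in\mathcal R_1\cup\mathcal R_2$.

*Step 3: Large residuals go to regime 2.* Put $h=\tau^2\delta^{\alpha-1}=\delta^{1/2+\alpha}$. We claim that

$$\Pr(r_k=1|y)\le\exp\Big(C(1+|x_k|^2)-\frac{\Delta_k^2}{Ch}\Big). \tag{18}$$

On $\mathcal R_1$, both variances have order $\delta$, and $\sigma_1^{-2}-\sigma_2^{-2}\ge\varepsilon^2/\delta$. Each fitted residual differs from $\Delta_k$ by at most $\sqrt\delta|x_k|$. Expanding the squares in (B3) gives (18) with $\delta$ in place of $h$, which is stronger.

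On $\mathcal R_2$, (B3) gives

$$\ln\Pr(r_k=1|y)\le C\ln\frac1\delta-\frac{\Delta_k^2}{8\Lambda\tau^2}+|x_k|^2+\frac{\Delta_k^2}{\varepsilon'\delta}+\delta^{\alpha-1}|x_k|^2 .$$

Since $\tau^2=o(\delta)$, the right side is at most $\delta^{\alpha-1}$ times the exponent in (18). This proves (18) when that exponent is negative, and otherwise (18) is trivial.

We draw two consequences. First, $\Delta_0^2\Pr(r_0=1|y)\le Ch(1+|x_0|^2)$. Since $h\Pr(G^c)=o(\tau^2)$,

$$\mathbb E[|\zeta_0|^2;\ r_0=1,\ G^c]\to0. \tag{19}$$

Second, suppose that time $k-1$ is quiet and that there is a switch at $k$ but none at $k+1$. By (11), $\Delta_k=-2u_{k-2}+o(1)$ and $\Delta_{k+1}=-2cu_{k-2}+o(1)$, where $u_{k-2}$ is standard Gaussian given the signs. Since $h\to0$, (18) gives

$$\Pr\big(r_k=r_{k+1}=2\ \big|\ (s_l)\big)\to1, \tag{20}$$

uniformly over such signs. Take $k=0$ and $k=-1$. These two events are disjoint, and each has probability $\delta(1-o(1))$. We obtain

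$$w_{22}\ge\delta(1-o(1)),\qquad V_2[a]\ge\delta(\lambda_0-o(1))\quad\text{for all }a\in A. \tag{21}$$

*Step 4: Quiet times on $\mathcal R_1$.* In any fixed window, the fitted residuals divided by $\sqrt\delta$ are $o_P(1)$. Hence $f_k(1)/f_k(2)=\sigma_2/\sigma_1+o_P(1)$, where $1\le\sigma_2/\sigma_1\le1/\varepsilon$. By (B2) and (B3),

$$\Pr(r_{-1}=i,r_0=j|y)=w_{ij}+o_P(1),\qquad w_{ij}\ge\varepsilon^5/4-o(1). \tag{22}$$

*Step 5: Quiet times on $\mathcal R_2$.* Here $f_k(2)/f_k(1)\le C\delta^{1/4}\exp(|\zeta_k|^2)$. Condition on signs for which all times in $[-20,20]$ are quiet. By (17), outside an event of probability $O(\delta^{2\alpha})$, all these ratios are at most $\delta^{1/5}$.

Fix such data. If $r_0=2$, let $I$ be the maximal run of twos containing zero within $[-20,20]$, and let $l$ be its length. Replace the run by ones. If $I$ reaches neither end of the window, the ratio of the old weight to the new is at most $C\delta^{l/5}$. Otherwise $l\ge21$, and the ratio is at most $C\delta^{l/5-4}$.

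For each $I$ the replacement is injective, and the number of possible intervals is fixed. So $\Pr(r_0=2|y)\le C\delta^{1/5}$. Averaging gives

$$w_2=O(\delta^{2\alpha}). \tag{23}$$

Now add to the conditioning a switch at time $21$ and none at time $22$. This set of sign sequences has probability $\delta(1-o(1))$. On it, the preceding bound and (20) give $r_0=1$ and $r_{21}=2$ with probability tending to one. A transition from 1 to 2 must then occur in between. By stationarity,

$$w_{21}=w_{12}\ge\frac{\delta}{21}(1-o(1)). \tag{24}$$

*Step 6: The update.* On both sets, $w_1$ is bounded below and $\Pr(r_0=1|y)=w_1+o_P(1)$. By (16) and (19),

$$\mathbb E[\zeta_0\zeta_0^\top;r_0=1]=w_1\operatorname{diag}(\Lambda,\Sigma)+o(1).$$

Lemma 2 gives $a_1'=b+o(\tau)$ and $\sigma_1'^2=(\Lambda+o(1))\tau^2$. Since $\pi_{ij}'\ge w_{ij}$, (21)–(24) give $\pi_{11}'>\varepsilon'$ and $\pi_{ij}'>\delta^2$ for all $i,j$.

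By (21), and because $0\in A$,

$$\varepsilon'\delta<\frac{\delta(\lambda_0-o(1))}{w_2}\le\sigma_2'^2\le\frac{\mathbb Ey_0^2}{w_2}\le\frac C\delta<\delta^{-2}.$$

It remains to check that $\sigma_2'^2>\delta^{1-\alpha}|a_2'-b|^2$. On $\mathcal R_1$, (22) bounds $\lambda_2$ below, so (13) and Lemma 2 give $a_2'-b=O(\tau)$. This suffices. On $\mathcal R_2$, (23) gives $\sigma_2'^2\ge\delta^{1-2\alpha}/C$, which suffices because $A$ is bounded. Thus $M(\theta)$ is interior to $\mathcal R_2$.

*Step 7: The likelihood.* On $\mathcal K\cup\mathcal R_1$, both variances are at least $\delta/C$. By (3), $\ell+\ln\tau\to-\infty$ there.

On $\mathcal R_2$, both standard deviations are at least $\tau$. So $G^c$ contributes at most zero to $\mathbb E\max_i\ln(\tau f_0(i))$. On $G$,

$$\Big(\ln\frac{f_0(2)}{f_0(1)}\Big)^+\le\big(C+\tfrac14\ln\delta+|\zeta_0|^2\big)^+,$$

whose mean over $G$ tends to zero. By (16), $\mathbb E[(y_0-a_1^\top x_0)^2;G]\ge\tau^2(\Lambda-o(1))$. Maximizing the Gaussian log-likelihood over $\sigma_1$ and using (3), we get

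$$\ell(\theta)+\ln\tau\le-\tfrac12\ln(2\pi e\Lambda)+o(1).$$

By (6), $\ell(\theta^*)+\ln\tau\ge-\frac12\ln(2\pi e)-o(1)$. The gap on the whole trap is therefore at least $\frac12\ln\Lambda-o(1)$, which exceeds $L$ for small $\delta$. ∎

### Proof of Theorem 3

By Lemma 3, there is a compact set $\mathcal K\subset\{\chi_1\ne\chi_2\}$ with $\mu_0(\mathcal K)>1-\eta/2$. For small $\delta$, Proposition 3 places it in a trap with likelihood gap greater than $L$. By Proposition 1(c) and the continuity of $\ell$, this remains true in a neighborhood of the true parameter. Apply Theorem 1(a), with $N$ large enough that $e^{-\kappa N}<\eta/2$. ∎
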